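# The Price of Inverse-Free Learning for Pauli Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grewal and Liang learn an $n$-qubit unitary whose Pauli spectrum lies in an unknown subgroup of size $2^k$, to diamond distance $\varepsilon$, with $O(k2^k/\varepsilon)$ forward queries. They prove an $\Omega(2^k/\varepsilon)$ lower bound and conjecture that their inverse-free algorithm is optimal. We prove the conjecture at constant failure probability, for every type of subgroup, and show that inverse queries remove the factor $k$. More precisely, for $n\ge k$ and $\varepsilon\le 1/100$, the best bounded-error learner with at most $R$ inverse queries makes
$$\Theta\left(\frac{2^k}{\varepsilon}\log\Big(2+\frac{2^k}{1+\varepsilon R}\Big)\right)$$
queries in total.

We also determine the dependence on the failure probability $\delta$ when $R=0$. For a known subgroup we determine it for every $R$, up to constant factors in $R$ and in the total. In particular, tomography of an arbitrary unitary in dimension $d=2^n$ takes $\Theta((d^2+\log d\cdot\log(1/\delta))/\varepsilon)$ queries with the inverse, against the known $\Theta((d^2+d\log(1/\delta))/\varepsilon)$ without it. All bounds concern query complexity.

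## 1 Introduction

Does running an unknown quantum process backwards make it easier to learn? For an arbitrary $d$-dimensional unitary at constant confidence, it saves at most a constant factor. Haah, Kothari, O'Donnell, and Tang [HKOT23] learn such a unitary with $O(d^2/\varepsilon)$ forward queries, and their matching lower bound allows the inverse. For other tasks, such as amplitude estimation, inverse access is essential to the quantum speedup [TW25].

The question reappears in the work of Grewal and Liang [GL25] on structured circuits. One of their core subroutines learns unitaries of *Pauli dimension* $k$, whose Pauli spectrum lies in a subgroup of size $2^k$. Such a subgroup has a *type* $(a,b)$ with $k=2a+b$: it is generated by $a$ anticommuting pairs and $b$ central elements. Their algorithm makes
$$O\big(2^{a+b}(2^a+b)\log(1/\delta)/\varepsilon\big)$$
forward queries. For a commutative subgroup this exceeds their $\Omega(2^k/\varepsilon)$ lower bound by a factor $k$. They ask whether the factor is necessary, and conjecture that the algorithm is optimal without the inverse [GL25, footnote 2 and Section 6.2].

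We show that the factor is necessary without the inverse and unnecessary with it, and we find the tradeoff between these extremes.

### 1.1 The Tradeoff

Throughout, $k\ge1$, $n\ge a+b$, $0<\varepsilon\le1/100$, and $0<\delta\le1/3$. We write
$$D=2^{a+b},\qquad L=\log(1/\delta).$$
Let $Q_{a,b}(\varepsilon,\delta,R)$ be the least number of queries, at most $R$ of them to $U^\dagger$, that suffice to learn $U$ to diamond distance $\varepsilon$ with probability $1-\delta$. The promise is that $U$ is supported on an unknown subgroup of type $(a,b)$. Our lower bounds allow controlled queries and hold even if the subgroup is known. Our algorithms use no controlled queries.

**Theorem 1.1** (Bounded error). *For every $R\ge0$,*
$$Q_{a,b}(\varepsilon,1/3,R)=\Theta\left(\frac1\varepsilon\Big(2^k+D\log\Big(1+\frac{D}{1+\varepsilon R}\Big)\Big)\right).$$

The algorithms need only upper bounds on $2^k$ and $D$. The worst type is $(0,k)$, which gives the formula in the abstract. Thus forward queries cost $\Theta(k2^k/\varepsilon)$, while unrestricted queries cost $\Theta(2^k/\varepsilon)$. Saving more than a constant factor requires $2^{(1-o(1))k}/\varepsilon$ inverse queries.

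**Theorem 1.2** (No inverse).
$$Q_{a,b}(\varepsilon,\delta,0)=\Theta\big(2^{a+b}(2^a+b+\log(1/\delta))/\varepsilon\big).$$

So the conjecture is true in $a$, $b$, and $\varepsilon$, while the dependence on $\delta$ in [GL25] can be improved.

Let $Q^{\rm known}_{a,b}$ denote the same complexity when the learner is told the subgroup. Here we treat all parameters together.

**Theorem 1.3** (Known subgroup). *Define*
$$B_\gamma=2^k+D\log\Big(1+\frac D{1+\varepsilon R}\Big)+L\big(k+De^{-\gamma\varepsilon R/L}\big).$$
*There are universal constants $c,C>0$ such that, for every $R\geq 0$,*
$$cB_C/\varepsilon\;\le\; Q^{\rm known}_{a,b}(\varepsilon,\delta,R)\;\le\; CB_c/\varepsilon .$$

In words, every $\Theta(L/\varepsilon)$ additional inverse queries halve the coefficient of $\log(1/\delta)$, until it has fallen from $D$ to $\Theta(\log D)$.

### 1.2 Applications

**Arbitrary unitaries.** Let $d=2^n$. Schmidhuber and Harrow [SH26, Theorems 7.6 and 7.7] recently showed that forward-only tomography costs $\Theta((d^2+dL)/\varepsilon)$. Their lower bound does not cover inverse or controlled queries. Taking $(a,b)=(n,0)$ in Theorem 1.3 shows that control does not help, but the inverse does.

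**Corollary 1.4.** *With access to $U$ and $U^\dagger$, learning an arbitrary $n$-qubit unitary takes $\Theta((d^2+L\log d)/\varepsilon)$ queries.*

At $\delta=\exp(-d^2/\log d)$ the two costs are $\Theta(d^2/\varepsilon)$ and $\Theta(d^3/(\varepsilon\log d))$.

**Diagonal unitaries.** Here the gap becomes nearly quadratic. On $k$ qubits, with $\delta=\exp(-2^k/k)$, learning costs $\Theta(2^k/\varepsilon)$ with the inverse and $\Theta(4^k/(k\varepsilon))$ without it.

**Pauli sparsity.** A diagonal unitary on $\lfloor\log_2s\rfloor$ qubits is $s$-Pauli-sparse. Hence, for $2\le s\le2^n$, learning $s$-sparse unitaries without the inverse needs $\Omega(s\log(s/\delta)/\varepsilon)$ queries. The bound in [GL25] is $\Omega(s/\varepsilon)$.

### 1.3 Technical Overview

**Why the factor $k$ is needed.** After forward queries to a diagonal unitary, the learner's state has only nonnegative frequencies in each of the $D$ phases. Such a function cannot vanish on an arc. If its mean frequency is $t/\varepsilon$, at least $e^{-O(t+1)}$ of its mass lies outside any arc of length $O(\varepsilon)$. We apply this to the event that one specified phase is estimated badly and all others well. These $D$ events are disjoint, which forces $t=\Omega(\log D)$ for adaptive and entangled strategies alike. No such logarithm appears for mean-square error [GD21].

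**Why the inverse removes it.** With both signs of frequency available, the error can have compact support, so no union bound over phases is needed. The only failure comes from truncating the total number of queries. Shifting the frequencies upward then exchanges inverse queries for forward ones. A precedent is the algorithm of Buhrman, Newman, Röhrig, and de Wolf [BNRW07], which uses invertible subroutines to recover noisy bits without logarithmic overhead.

For larger blocks we use covariant estimation [CDS05]. Antisymmetric probes for parallel forward-only tomography appear in He, Li, and Yang [HLY26] and in the determinant windows of [SH26]. Our windows have compact support, and we control their tails by repeated convolution in the manner of Ingham [Ing34]. Their negative weights would naturally be implemented by $\overline U$. We show that $U^\dagger$ suffices.

**Unknown subgroups.** Support learning [GL25] finds only an approximate subgroup. We twirl the remaining part of $U$ so that its effect is of second order. This lets an entangled probe survive all of its queries.

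### 1.4 Open Problems

We do not know whether Theorem 1.3 holds for unknown subgroups when $R>0$ and $\delta$ is very small. We also make no claim about running time. It would be interesting to implement our measurements with the transforms of [SH26].

## 2 Preliminaries

Logarithms are natural, $x_+=\max(x,0)$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries its uniform probability measure. For matrices, $\|\cdot\|$ is the operator norm and $\|X\|_2^2=2^{-n}\operatorname{tr}(X^\dagger X)$.

We identify Pauli subgroups with subspaces $S\subseteq\mathbb F_2^{2n}$. Let $\mathcal A_S$ be the span of the Pauli operators $W_x$ with $x\in S$, and let $\Pi_S$ be the orthogonal projection onto $\mathcal A_S$. If $S$ has type $(a,b)$, then up to Clifford conjugation [GL25, Sections 4 and 5.2],
$$\mathcal A_S=I\otimes\bigoplus_{y=1}^m\mathbb C^{d\times d},\qquad d=2^a,\quad m=2^b,\quad D=md,\quad N:=md^2=2^k.$$
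In particular $\|X\|_2\le\|X\|\le\sqrt D\|X\|_2$ on $\mathcal A_S$, and $k=\Theta(\log D)$. The number $D$ is the largest size of a commutative subgroup of $S$. So passing to a subspace increases neither $N$ nor $D$.

We work with
$$\operatorname{dist}(U,V)=\min_\phi\|U-e^{i\phi}V\|.$$
The diamond distance lies between $\operatorname{dist}$ and $2\operatorname{dist}$ [HKOT23, Proposition 1.6]. For Hermitian $H$, put $[H]=\min_{t\in\mathbb R}\|H-tI\|$.

**Fact 2.1.** *If $H,K$ are Hermitian with norm at most $\gamma$, then*
$$[H-K]-2\gamma^2\le\operatorname{dist}(e^{iH},e^{iK})\le[H-K].$$

*Proof.* The upper bound follows from $\|e^{iH}-e^{i(K+tI)}\|\le\|H-K-tI\|$. By Taylor's theorem, $e^{-iK}e^{iH}=I+i(H-K)+E$ with $\|E\|\le2\gamma^2$. Subtract $e^{i\phi}I$ and take the anti-Hermitian part to get the lower bound. ∎

**Fact 2.2** ([GL25, Corollaries 5.2 and 5.4], applied to the Choi state). *Let $U\in\mathcal A_S$ be unitary and $w\in(0,1)$. With probability $1-\delta$ one can find a subspace $S'\subseteq S$ with $\|U-\Pi_{S'}U\|_2^2\le w$. This takes $O((k+L)/w)$ forward queries, or $O(k\log(k/\delta)/\sqrt w)$ queries to $U$ and $U^\dagger$.*

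A $(T,R)$-*algorithm* makes at most $T$ forward and $R$ inverse queries, in an order that may depend on earlier outcomes. We purify it, keeping a record of the calls made, so that its output comes from a final projective measurement. Let $\psi(X,Y)$ be its final vector when $U,U^\dagger$ are replaced by arbitrary matrices $X,Y$.

**Fact 2.3.** *The map $\psi$ is a polynomial of degree at most $T$ in $X$ and at most $R$ in $Y$, and*
$$\|\psi(X,Y)\|\le\max(1,\|X\|)^T\max(1,\|Y\|)^R.$$

*Proof.* Each query, controlled or not, is affine in $X$ or $Y$. Divide forward queries by $\max(1,\|X\|)$ and inverse queries by $\max(1,\|Y\|)$. The circuit becomes a contraction. Undoing this scaling multiplies each of the orthogonal branches of the record by at most the stated factor. ∎

## 3 Compactly Supported Windows

This section constructs the error profile of our learner. It vanishes outside a small cube, and its frequencies rarely exceed a chosen threshold by much. For $s\ge140d$, define
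$$X_s=De^{-s/20}+L\log(2+L/s).$$

**Lemma 3.1.** *There is a universal $C_1\ge1$ with the following property. For $0<r\le1$ and $s\ge140d$, there is an antisymmetric unit vector $F\in L^2(\mathbb T^d)$, vanishing outside $[-r,r]^d$, such that*
$$\Pr\Big[\sum_{i=1}^D(r|\nu_i|-s)_+>C_1X_s\Big]\le\delta/2.$$
*Here $\nu_1,\dots,\nu_D$ are the entries of $m$ independent samples from the distribution $|\widehat F|^2$ on $\mathbb Z^d$.*

*Proof.* Fix an integer $J\ge1$, to be chosen at the end. Put $h=1/(10J)$ and
$$w(\nu)=\exp\big(h\min\{(r|\nu|-s)_+,\,2^Js\}\big).$$

*A smoothing kernel.* Form a list of scales. It contains $\lceil h2^js\rceil$ copies of $2^js$ for each $0\le j<J$, and $\lceil s/20\rceil$ further copies of $s$. Summing over the list,
$$\sum_\sigma\frac e\sigma\le e\Big(\frac1{10}+\frac1{20}+\frac3s\Big)\le\frac12.$$
Let $K$ be the law of a sum of independent variables, one uniform on $[-er/\sigma,er/\sigma]$ for each listed $\sigma$. Then $K$ is supported in $[-r/2,r/2]$, and
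$$\widehat K(\nu)=\prod_\sigma\operatorname{sinc}(er\nu/\sigma),\qquad \operatorname{sinc}x=\frac{\sin x}{x}.$$
Since $\operatorname{sinc}x\ge e^{-|x|}$ for $|x|\le1$,
$$|\widehat K(\nu)|^2\ge e^{-5d}\qquad\text{if }r|\nu|\le5d.\tag{1}$$

Each factor with $\sigma\le r|\nu|$ has modulus at most $1/e$. If $r|\nu|>s$, take the largest $j<J$ with $2^js\le r|\nu|$. Then $w(\nu)\le\exp(2h2^js)$, and so $|\widehat K(\nu)|^2w(\nu)\le e^{-s/10}$. We also have $w-1\le w\log w$, and $w=1$ when $r|\nu|\le s$. Therefore, for all $\nu$,
$$|\widehat K(\nu)|^2(w(\nu)-1)\le hr|\nu|e^{-s/10}.\tag{2}$$

*A space of $d$ functions.* Let $\mathcal V_0$ be spanned by $\sin(j\pi(\theta/r+1/2))$, $1\le j\le d$, on $|\theta|\le r/2$, extended by zero. A unit vector $p\in\mathcal V_0$ satisfies
$$\sum_\nu(r\nu)^2|\widehat p(\nu)|^2=r^2\|p'\|^2\le\pi^2d^2.$$
So at least half of its Fourier mass has $r|\nu|\le5d$, and (1) gives $\|K*p\|^2\ge e^{-5d}/2$. Thus $\mathcal V=K*\mathcal V_0$ has dimension $d$, and its members vanish outside $[-r,r]$. By (2), every unit vector $\varphi\in\mathcal V$ satisfies
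$$\sum_\nu w(\nu)|\widehat\varphi(\nu)|^2\le1+2\pi d\,h\,e^{5d-s/10}\le1+he^{-s/20}.\tag{3}$$
The last step uses $2\pi d\le e^{2d}$ and $s\ge140d$.

*The window.* Take an orthonormal basis $\varphi_1,\dots,\varphi_d$ of $\mathcal V$, and set $F=(d!)^{-1/2}\det[\varphi_i(\theta_j)]$. Under $|\widehat F|^2$, the mean of $\prod_{i\le d}w(\nu_i)$ equals the determinant of the Fourier multiplier $w$ compressed to $\mathcal V$. By (3), it is at most $(1+he^{-s/20})^d$.

Write $Y=\sum_{i\le D}(r|\nu_i|-s)_+$, $P=De^{-s/20}$, and $L'=\log(2/\delta)$. Independence gives
$$\mathbf E\exp(h\min\{Y,2^Js\})\le e^{hP}.$$
By Markov's inequality, $\Pr[Y\ge P+10JL']\le\delta/2$, provided that $P+10JL'\le2^Js$.

Choose $J=\lceil2\log_2u\rceil+2$, where $u=2+(P+10L')/s$. Then $2^J/J\ge2^{J/2}\ge u$, so the proviso holds. Finally, $u\le(2+10L'/s)(1+P/L')$, which gives $P+10JL'=O(X_s)$. ∎

## 4 Learning Block-Diagonal Unitaries

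In this section $S$ is known, so $U$ belongs to a known copy of $G=\mathrm U(d)^m$.

**Theorem 4.1.** *For every $s\ge140d$, there is an algorithm that outputs $V\in G$ with $\operatorname{dist}(U,V)\le\varepsilon$ with probability at least $1-\delta$. Moreover:*

- *It makes one parallel round of at most $(3Ds+C_1X_s)/\varepsilon$ queries to $U$.*
- *It then makes one parallel round of at most $C_1X_s/\varepsilon$ queries to $U^\dagger$.*
- *The reduced state entering each individual query does not depend on $U$.*

We use standard representation theory [GW09]. An irreducible representation $\pi_\lambda$ of $G$ is indexed by $m$ nonincreasing vectors in $\mathbb Z^d$. Write $d_\lambda$ for its dimension and $\chi_\lambda$ for its character. Let
$$|\pi_\lambda(U)\rangle=(\pi_\lambda(U)\otimes I)|\Phi\rangle,$$
where $|\Phi\rangle$ is the normalized maximally entangled state. Let $p(\lambda)$ be the sum of the positive entries of $\lambda$, and $q(\lambda)$ the sum of the absolute values of its negative entries.

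**Lemma 4.2.** *Let $\Lambda$ be a finite set of labels on which $p-q$ is constant. Any unit vector $\sum_{\lambda\in\Lambda}c_\lambda|\lambda\rangle|\pi_\lambda(U)\rangle$ with known coefficients can be prepared exactly by $\max_\Lambda p$ parallel queries to $U$, followed by $\max_\Lambda q$ parallel queries to $U^\dagger$. The reduced state entering each query does not depend on $U$.*

*Proof.* First fix $\lambda$. In each block let $\alpha_i=(\lambda_i)_+$ and $\beta_i=(-\lambda_{d+1-i})_+$. By Schur–Weyl duality, $\pi_\alpha$ occurs in $U^{\otimes p(\lambda)}$ and $\pi_\beta$ occurs in $U^{\otimes q(\lambda)}$. The highest weights of $\pi_\alpha$ and $\overline{\pi_\beta}$ add to $\lambda$. So there is an isometric intertwiner $\iota$ from $\pi_\lambda$ into $\pi_\alpha\otimes\overline{\pi_\beta}$.

Call the two tensor factors $A$ and $B$, and let $P=\iota\iota^\dagger$. Schur's lemma gives $\operatorname{tr}_BP=(d_\lambda/d_\alpha)I$. Hence, as in Werner's cloning map [Wer98],
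$$|v\rangle_A\longmapsto\sqrt{d_\alpha d_\beta/d_\lambda}\;P_{AB}\,|v\rangle_A|\Phi\rangle_{BB'}$$
is an isometry. It needs no queries.

Prepare $|\pi_\alpha(U)\rangle_{AA'}$, apply this isometry, and then apply $\pi_\beta(U^\dagger)$ to $B'$. The last operation commutes with $P_{AB}$, and it acts on $|\Phi\rangle_{BB'}$ as $\overline{\pi_\beta(U)}$ on $B$. The result is
$$\sqrt{d_\alpha d_\beta/d_\lambda}\;\Big(P\big(\pi_\alpha(U)\otimes\overline{\pi_\beta(U)}\big)\otimes I\Big)|\Phi\rangle_{AB,A'B'}=(\iota\otimes\bar\iota)\,|\pi_\lambda(U)\rangle .$$
We undo the known embedding.

For a superposition, control the known operations on $\lambda$. Since $p-q$ is constant, branch $\lambda$ has the same number of unused query slots in both rounds. Fill them with halves of maximally entangled pairs. Each such half receives $U$ and then $U^\dagger$, so the pairs are restored and can be uncomputed.

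The inputs to the first round are fixed. For the second round, trace out the label, $A'$, and the other halves of the padding pairs. In each branch the first round then acts on a maximally mixed state of an invariant subspace, which it leaves unchanged. ∎

*Proof of Theorem 4.1.* Take $F$ from Lemma 3.1 with $r=\varepsilon$. For strictly decreasing $\nu\in\mathbb Z^d$, let $A_\nu(\theta)=\det[e^{i\nu_j\theta_l}]$, and expand $F=\sum_\nu c_\nu A_\nu/\sqrt{d!}$. Then $|c_\nu|^2$ is the probability that a sample from $|\widehat F|^2$, once sorted, equals $\nu$.

Put $t=\lceil s/r\rceil+d$ and $\lambda(\nu)_i=\nu_i-(d-i)+t$. By the Weyl character and integration formulas, the class function $\sum_\nu c_\nu\chi_{\lambda(\nu)}$ has norm one. At eigenphases $\theta$ it equals
$$\sqrt{d!}\;e^{it\sum_j\theta_j}\,F(\theta)/A_{(d-1,\dots,0)}(\theta)$$
almost everywhere. Multiplying over the blocks gives a unit vector $f=\sum_\lambda c_\lambda\chi_\lambda\in L^2(G)$ such that $f(W)=0$ unless $\|W-I\|\le r$.

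With $Y=\sum_i(r|\nu_i|-s)_+$ as before, the shift by $t$ ensures that
$$q(\lambda)\le Y/r,\qquad p(\lambda)\le(3Ds+Y)/r.$$
Call $\lambda$ *expensive* if $Y>C_1X_s$. Expensive labels carry at most $\delta/2$ of the squared norm of $f$.

The part of $f$ with $p-q=\ell$ is
$$f_\ell(W)=\int_{\mathbb T}e^{-i\ell\phi}f(e^{i\phi}W)\,d\phi .$$
It vanishes unless $\operatorname{dist}(W,I)\le r$. By averaging, some nonzero $f_\ell$ has at most a $\delta/2$ fraction of its squared norm on expensive labels. Delete these labels and normalize, obtaining a finite sum $g=\sum_{\lambda\in\Lambda}g_\lambda\chi_\lambda$. Wherever $f_\ell$ vanishes, the retained and deleted parts have equal modulus. Therefore
$$\int_{\operatorname{dist}(W,I)>r}|g(W)|^2\,dW\le\frac{\delta/2}{1-\delta/2}\le\delta.\tag{4}$$

The algorithm prepares $\sum_\lambda g_\lambda|\lambda\rangle|\pi_\lambda(U)\rangle$ by Lemma 4.2. It then measures $|\eta_V\rangle\langle\eta_V|\,dV$, where
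$$|\eta_V\rangle=\sum_{\lambda\in\Lambda}d_\lambda|\lambda\rangle|\pi_\lambda(V)\rangle .$$
This is a POVM by Schur orthogonality. Its outcome $V$ has density $|g(V^\dagger U)|^2$, so (4) completes the proof. ∎

**Corollary 4.3.** *If $\varepsilon R\ge6C_1L$, then $s$ can be chosen so that this algorithm makes at most $R$ inverse queries and $O(B_c/\varepsilon)$ queries in total, where $c=1/(3C_1)$.*

*Proof.* Put $\rho=\varepsilon R$ and
$$s=\max\big\{140d,\;20\log(1+D/(c\rho)),\;L/D,\;Le^{-c\rho/L}\big\}.$$
Then $De^{-s/20}\le c\rho$ and $L\log(2+L/s)\le2L+c\rho\le2c\rho$. Hence $C_1X_s\le\rho$. Also $X_s\le D+L\log(2+D)$ and $Ds=O(B_c)$. ∎

## 5 Learning $k$-Pauli Dimensionality

We now let $S$ be unknown, and finish the upper bounds of Theorems 1.1–1.3.

### 5.1 Forward Queries Only

The algorithm follows the outline of [GL25]: find the support, learn to constant accuracy, and apply the bootstrap of [HKOT23]. We use a collective measurement in the middle step to make the dependence on $L$ additive.

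**Lemma 5.1.** *Let $U\in\mathcal A_S$ be unitary and $\eta_0>0$ a constant. With $O(N+D(\log D+L))$ forward queries one can find, with probability $1-\delta$, a unitary $V\in\mathcal A_S$ with $\operatorname{dist}(U,V)\le\eta_0$.*

*Proof.* Let $\eta$ be a sufficiently small constant. We allow each probabilistic step to fail with probability $\delta/10$.

Apply Fact 2.2 with $w=\eta^2/D$, and put $A=\Pi_{S'}U$. Then $\|U-A\|\le\eta$. Projecting the Choi state of $U$ onto the Bell states indexed by $S'$ succeeds with probability $\|A\|_2^2\ge1/2$. It leaves the unit vector $u=A/\|A\|_2$ of the Hilbert space $(\mathcal A_{S'},\|\cdot\|_2)$, and $\|u-U\|=O(\eta)$.

Collect $M$ copies of $u$ using $O(M+L)$ queries. Apply Hayashi's covariant measurement [Hay98], whose outcome is a unit vector $v$ with density proportional to $|\langle u,v\rangle|^{2M}$.

To describe $v$, take a standard complex Gaussian vector and reweight its density by the $2M$-th power of the modulus of its $u$-coordinate. Its direction then has the law of $v$. Thus, up to phase, $v$ is distributed as the normalization of $u+Z/\sqrt\Gamma$. Here $\Gamma$ is a sum of $M+1$ independent standard exponentials, and $Z=Z_0-\langle u,Z_0\rangle u$ for an independent standard Gaussian $Z_0\in\mathcal A_{S'}$.

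Let $d',m',D'$ be the parameters of $S'$. The $m'$ blocks of $Z_0$ are $\sqrt{D'}$ times $d'\times d'$ matrices of independent standard Gaussians. Such a matrix has norm $O(\sqrt{d'}+x)$ except with probability $O(e^{-x^2})$ [Ver18, Theorem 4.4.5]. A union bound and the scalar Gaussian tail bound give
$$\|Z\|^2=O(N+D(\log D+L)).$$
Also $\Gamma\ge M/2$ except with probability $e^{-\Omega(M)}$. So a suitable $M=O(N+D(\log D+L))$ ensures $\|Z\|_2\le\|Z\|\le\eta\sqrt\Gamma$.

Then $v$ is within $O(\eta)$ of $U$ in operator norm, up to phase, and its singular values are $1\pm O(\eta)$. Output its unitary polar factor. ∎

**Theorem 5.2.** $Q_{a,b}(\varepsilon,\delta,0)=O((N+D(\log D+L))/\varepsilon)$.

*Proof.* Put $\gamma=1/100$, and use Lemma 5.1 with $\eta_0=\gamma/10$. One call gives $V_0\in\mathcal A_S$ with $\operatorname{dist}(U,V_0)\le\gamma$.

Suppose that $V_j\in\mathcal A_S$ satisfies $\operatorname{dist}(U,V_j)\le\gamma/p$, where $p=2^j$. Up to phase, $V_j^\dagger U=e^{iH}$ with $\|pH\|\le\pi\gamma/2$. Apply the lemma to $(V_j^\dagger U)^p$. Its output is within $1.7\gamma$ of the identity. So, up to phase, we can write it as $e^{iK}$ with $K\in\mathcal A_S$ Hermitian and $\|K\|\le3\gamma$. By Fact 2.1,
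$$[K-pH]\le\gamma/10+18\gamma^2\le\gamma/2.$$
By the same fact, $V_{j+1}=V_je^{iK/p}$ satisfies $\operatorname{dist}(U,V_{j+1})\le\gamma/(2p)$.

Run stages $0\le j<J=\lceil\log_2(1/\varepsilon)\rceil$. Allow failure probability $\delta/2$ for the initial call and $\delta2^{j-J-1}$ at stage $j$. The total cost is
$$\sum_{j<J}2^j\,O\big(N+D(\log D+L+J-j)\big)=O\big((N+D(\log D+L))/\varepsilon\big).\qquad∎$$

This is the upper bound of Theorem 1.2. It also covers the range $\varepsilon R=O(L)$ of Theorem 1.3, which Corollary 4.3 leaves out. Indeed, in that range $DL=O(B_c)$, and
$$\log D\le\log\Big(1+\frac D{1+\varepsilon R}\Big)+O(L).$$

### 5.2 A Budget of Inverse Queries

The next lemma lets us run the algorithm of Section 4 on an approximate support. The important feature is that the error is linear in $w$.

**Lemma 5.3.** *Suppose that $U\in\mathcal A_S$ is unitary, $S'\subseteq S$ is known, and $\|U-\Pi_{S'}U\|_2^2\le w\le1/D$. Suppose the algorithm of Theorem 4.1 for $S'$ makes $Q$ queries, with accuracy $\varepsilon$ and failure probability $\delta$. Then the same numbers of forward and inverse queries suffice to learn $U$ to accuracy $\varepsilon+2\sqrt{Dw}$, with failure probability at most $\delta+3Qw\sqrt D$.*

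*Proof.* Put $A=\Pi_{S'}U$. Let $x$ be uniform in the symplectic complement of $S'$, and write $W_xUW_x=A+X_x$. Then $\mathbf E X_x=0$ [GL25, Lemma 3.2]. Also $X_x=W_x(U-A)W_x$, so $\|X_x\|_2^2\le w$ and $\|X_x\|^2\le Dw$. One query, conjugated by a fresh $W_x$, implements the channel
$$\mathcal T(\sigma)=A\sigma A^\dagger+\mathbf E\,X_x\sigma X_x^\dagger .$$

The operator $E=I-A^\dagger A=\mathbf E X_x^\dagger X_x$ is positive. Its normalized trace is at most $w$ and its norm is at most $Dw$. Hence $\|E\|_2\le w\sqrt D$. Write $A=V|A|$ with $V\in\mathcal A_{S'}$ unitary. The operator $I-|A|$ commutes with $E$ and lies between $0$ and $E$. In particular $\|U-V\|\le2\sqrt{Dw}$.

Consider a pure input $\psi$ whose reduced state on the query register is $\sigma$. The outputs of $\mathcal T$ and $V$ on this input differ in trace norm by at most
$$2\|(I-|A|)\psi\|+\operatorname{tr}(E\sigma)\le3\sqrt{\operatorname{tr}(E^2\sigma)}.\tag{5}$$
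The same argument compares twirled $U^\dagger$ with $V^\dagger$, with $I-AA^\dagger$ in place of $E$.

Now choose one uniformly random $n$-qubit Pauli $P$. Run the algorithm for $PVP\in\mathcal A_{S'}$, replacing each call to $V$ or $V^\dagger$ by the twirled query. Conjugate its output by $P$.

In the ideal run, the reduced state $\sigma_i$ entering query $i$ does not depend on $P$. Hence
$$\mathbf E_P\operatorname{tr}(PE^2P\sigma_i)=\|E\|_2^2\le w^2D.$$
Replace the ideal queries one at a time, from last to first, so that each comparison is made on an ideal input. By (5) and concavity, each replacement costs at most $3w\sqrt D$ on average over $P$. ∎

*Proof of the upper bound in Theorem 1.1.* Let $C_2$ be a large constant. If $N\ge D\log D$ or $\varepsilon R\le C_2D^{0.9}$, then Theorem 5.2 already gives the claimed bound. Assume neither holds.

Use the inverse version of Fact 2.2 with failure probability $1/10$ and
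$$w=\frac{c_2\varepsilon^2}{D^{3/2}\log D},$$
where $c_2$ is a small constant. This takes $O(D^{0.9}/\varepsilon)$ queries, which is at most $R/2$ when $C_2$ is large enough. If $S'=\{0\}$, output $I$.

Otherwise use Corollary 4.3 for $S'$, with accuracy $\varepsilon/4$, failure probability $1/10$, and budget $R/2$. Its cost is
$$Q=O\Big(\frac1\varepsilon\Big(N+D\log\Big(1+\frac D{1+\varepsilon R}\Big)\Big)\Big)=O(D\log D/\varepsilon).$$
For small $c_2$ we have $2\sqrt{Dw}\le\varepsilon/4$ and $3Qw\sqrt D\le1/10$. Lemma 5.3 gives diamond error at most $\varepsilon$ with probability at least $7/10$. ∎

## 6 Lower Bounds

Fix $S$ and a $(T,R)$-algorithm that learns every unitary in $\mathcal A_S$ to $\operatorname{dist}$-error $\varepsilon$, with failure probability $\delta$. Put $M=D-1$. In a suitable basis, and ignoring idle qubits, $\mathcal A_S$ contains
$$U_\theta=\operatorname{diag}(1,e^{i\theta_1},\dots,e^{i\theta_M}),\qquad\theta\in\mathbb T^M.$$
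Since the first entry is fixed,
$$|e^{i\theta_j}-e^{i\theta'_j}|\le2\operatorname{dist}(U_\theta,U_{\theta'}).\tag{6}$$

### 6.1 The Logarithmic Factor

**Theorem 6.1.**
$$T\ge\frac{M}{168\,\varepsilon}\left(\log\frac{M}{2\delta+21\varepsilon R}-12\right).$$

We first prove a quantitative form of the classical fact that a nonzero function with nonnegative frequencies cannot vanish on an arc.

**Lemma 6.2.** *Let $f(\theta)=\sum_{\nu\ge0}f_\nu e^{i\nu\theta}$ be a polynomial with values in a Hilbert space. Let $\mathcal I$ be an arc of length $2r\le1$, and let $0<\kappa\le1$. Then*
$$\sqrt\kappa\sum_\nu e^{-4r\nu}\|f_\nu\|^2\le\kappa\|f\|_{L^2}^2+\|\mathbf 1_{\mathcal I^c}f\|_{L^2}^2.$$

*Proof.* Extend $f$ analytically to the unit disc, and let $P_z$ denote the Poisson average at $z$. For $|z|=e^{-2r}$, the harmonic measure of $\mathcal I$ is at most
$$\frac r\pi\coth r\le\frac{1+r}\pi\le\frac12.$$
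Let $\omega$ equal $\kappa$ on $\mathcal I$ and $1$ elsewhere. Subharmonicity of $\log\|f\|^2$ and Jensen's inequality give
$$\sqrt\kappa\,\|f(z)\|^2\le\exp P_z[\log(\omega\|f\|^2)]\le P_z[\omega\|f\|^2].$$
Average over $|z|=e^{-2r}$ and apply Parseval's identity. ∎

*Proof of Theorem 6.1.* Round the output to a nearest $U_y$ in a finite $(\varepsilon/10)$-net of the diagonal family. On success, $\operatorname{dist}(U_y,U_\theta)\le2.1\varepsilon$. By (6), every $y_j$ is then within $r:=7\varepsilon$ of $\theta_j$ on the circle.

Let $E_y$ be the measurement projectors. Regard $\Psi(\theta)=\psi(U_\theta,U_\theta^\dagger)$ as a unit vector in vector-valued $L^2(\mathbb T^M)$. Define commuting projectors
$$(G_j\Psi)(\theta)=\sum_y\mathbf 1[\,|y_j-\theta_j|\le r\,]\,E_y\Psi(\theta),\qquad G_{-j}=\prod_{i\ne j}G_i.$$
Then $\|G_{-j}\Psi\|^2\ge2/3$. The number $p_j=\|(I-G_j)G_{-j}\Psi\|^2$ is the probability, for uniform $\theta$, that coordinate $j$ is the only wrong one. These events are disjoint, so
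$$\sum_jp_j\le\delta.$$

By Fact 2.3, each frequency $\nu\in\mathbb Z^M$ of $\Psi$ satisfies $\sum_j(\nu_j)_+\le T$ and $\sum_j(-\nu_j)_+\le R$. Let $u_j$ be the Fourier mass of $\Psi$ on $\nu_j<-1/r$, and let $v_j$ be its mass on $\nu_j>3T/M$. Then
$$\sum_ju_j\le rR,\qquad\sum_jv_j\le M/3.$$

The key observation is that $G_{-j}$ does not depend on $\theta_j$. It therefore commutes with all Fourier projections in that variable. Let $\Phi_j$ be the part of $G_{-j}\Psi$ with $\nu_j\ge-1/r$. Its mass on $\nu_j\le3T/M$ is at least $2/3-u_j-v_j$, and
$$\|(I-G_j)\Phi_j\|^2\le2p_j+2u_j.$$

Fix $y$ and all phases other than $\theta_j$. Apply Lemma 6.2 to $e^{i\lfloor1/r\rfloor\theta_j}E_y\Phi_j$, with the arc centered at $y_j$. Sum over $y$ and integrate over the other phases. With $\gamma=\exp(-4-12rT/M)$, this gives
$$\sqrt\kappa\,\gamma\,(2/3-u_j-v_j)\le\kappa+2p_j+2u_j.$$
Choose $\sqrt\kappa=\gamma/6$ and average over $j$. We obtain
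$$\frac{\gamma^2}{36}\le\frac{2\delta+3rR}{M}.$$
Taking logarithms proves the theorem, since $8+\log36<12$. ∎

### 6.2 The Failure Probability

For a single phase, Mande and de Wolf [MdW23] derive an $\Omega(L/\varepsilon)$ bound from the growth of trigonometric polynomials. We use a multivariate growth argument that charges the two kinds of query at different rates.

**Theorem 6.3.** *There are universal constants $c_3,L_0>0$ such that, whenever $L\ge L_0$ and $1/D\le\tau\le1$,*
$$\varepsilon(R+\tau T)\ge c_3L\log(8\tau D).$$

*Proof.* Let $E$ project onto the outputs within $\varepsilon$ of the identity. For $z\in\mathbb C^M$ put $f(z)=E\psi(U_z,U_z^{-1})$. Then $\|f(0)\|^2\ge2/3$. For real $x,y$, Fact 2.3 gives
$$\|f(x+iy)\|\le e^{\sigma(y)},\qquad\sigma(y):=T\max_j(-y_j)_++R\max_j(y_j)_+ .$$

We claim that if some $j$ has $10\varepsilon\le|x_j|\le20\varepsilon$ and $|y_j|\le16\varepsilon$, then
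$$\log\|f(x+iy)\|\le\sigma(y)-L/26.\tag{7}$$
The analytic function $\zeta\mapsto e^{i\sigma(y)\zeta}f(x+\zeta y)$ has norm at most $1$ on the upper half-plane. For real $|\zeta|\le1/8$ we have $8\varepsilon\le|x_j+\zeta y_j|\le22\varepsilon$. By (6), $U_{x+\zeta y}$ is then more than $2\varepsilon$ from the identity, so the norm is at most $\sqrt\delta$. Seen from $\zeta=i$, this interval has harmonic measure $(2/\pi)\arctan(1/8)>1/13$. Subharmonicity gives (7).

Put $\mu=1/(20D)$, and define on the closed unit disc
$$g(\zeta)=\log\big(1-(1-\mu)e^{i\tau}\zeta\big)-\log\big(1-(1-\mu)\zeta\big).$$
Without the factors $1-\mu$, the imaginary part is bounded and harmonic, with boundary values $\tau/2$ and $\tau/2-\pi$. Hence $-\pi\le\operatorname{Im}g\le\tau/2$.

If $\zeta=e^{it}$ with $|t|\le\mu$, the arguments of the two logarithms have moduli in $[0.8\tau,1.1\tau]$ and $[\mu,2\mu]$, respectively. Writing $\ell=\log(8\tau D)\ge2$, we get $\ell\le\operatorname{Re}g\le2\ell$ on this arc.

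Now set
$$\eta=10\varepsilon/\ell,\qquad z_j(\zeta)=-\eta\,g(e^{-2\pi ij/M}\zeta).$$
Then $z(0)=0$, and $\sigma(\operatorname{Im}z)\le\eta(\tau T/2+\pi R)$ throughout the disc. The hypothesis of (7) holds on $M$ disjoint boundary arcs, of total measure $M\mu/\pi\ge1/(40\pi)$. The sub-mean-value inequality for $\log\|f(z(\zeta))\|$ yields
$$\tfrac12\log\tfrac23\le\eta(\tau T/2+\pi R)-\frac{L}{1040\pi}.$$
For large enough $L_0$, this is the stated bound. ∎

### 6.3 The Number of Parameters

The $\Omega(2^k/\varepsilon)$ bound in [GL25] comes from juntas, which have $b=0$. We need it for every type. The proof combines a packing with a dimension count, in the spirit of [HKOT23].

**Lemma 6.4.** $T+R=\Omega(N/\varepsilon)$.

*Proof.* The Hermitian elements of $\mathcal A_S$, modulo $\mathbb RI$, form a real space of dimension $N-1$ with norm $[\cdot]$. A volume argument gives at least $2^{N-1}$ elements $H_x$ with $\|H_x\|\le1$ and $[H_x-H_{x'}]\ge1/2$ for $x\neq x'$. Put $\eta=10\varepsilon$ and $Q=T+R$. By Fact 2.1, the unitaries $e^{i\eta H_x}$ are at least $3\varepsilon$ apart. So the learner identifies $x$ with probability at least $2/3$, through orthogonal projectors $E_x$.

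Consider the entire function $\Psi(H)=\psi(e^{i\eta H},e^{-i\eta H})$ on $\mathcal A_S\cong\mathbb C^N$. Fact 2.3 gives $\|\Psi(\zeta H_x)\|\le e^{2\eta Q}$ for $|\zeta|=2$. By Cauchy's estimate, the Taylor polynomial of $\Psi$ of degree $J=\lceil3\eta Q\rceil+4$ approximates each $\Psi(H_x)$ within $1/16$.

Let $P$ project onto the span of the coefficients of this polynomial. Then $\|E_xP\Psi(H_x)\|\ge\sqrt{2/3}-1/16$, so $\operatorname{tr}(PE_x)\ge1/2$. Summing over $x$,
$$\binom{N+J}{J}\ge\operatorname{rank}P\ge2^{N-2}.$$
For $N$ above a universal constant this forces $J=\Omega(N)$, and so $Q=\Omega(N/\varepsilon)$. For smaller $N$, any two of the final states differ in norm by at most $2\eta Q$, so distinguishing them needs $Q=\Omega(1/\varepsilon)$. ∎

*Proof of the lower bounds in Theorems 1.1–1.3.* Suppose a learner makes at most $Q$ queries, at most $R$ of them inverse. It is both a $(Q,R)$-algorithm and a $(Q,Q)$-algorithm.

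Lemma 6.4 gives $\varepsilon Q=\Omega(N)$. Since $N\ge D$, this absorbs the additive constant in Theorem 6.1, and so
$$\varepsilon Q=\Omega\Big(N+D\log\Big(1+\frac D{\delta+\varepsilon R}\Big)\Big).$$
This proves Theorems 1.1 and 1.2, and accounts for the first two terms of $B_C$.

The remaining terms of $B_C$ are $O(N)$ if $L<L_0$, so assume $L\ge L_0$. Theorem 6.3 with $\tau=1$ gives $\varepsilon Q=\Omega(kL)$. Next take $\tau=D^{-1}\exp(\varepsilon R/(c_3L))$. If $\tau\le1$, the same theorem gives $\varepsilon\tau Q\ge c_3L\log8$, that is,
$$\varepsilon Q=\Omega\big(LDe^{-\varepsilon R/(c_3L)}\big).$$
If $\tau>1$, this last expression is at most $L$, and is already covered. ∎

## References

- [BNRW07] H. Buhrman, I. Newman, H. Röhrig, R. de Wolf. Robust polynomials and quantum algorithms. *Theory of Computing Systems*, 2007.
- [CDS05] G. Chiribella, G. M. D'Ariano, M. F. Sacchi. Optimal estimation of group transformations using entanglement. *Physical Review A*, 2005.
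- [GD21] W. Górecki, R. Demkowicz-Dobrzański. Multiple-phase quantum interferometry: real and apparent gains of measuring all the phases simultaneously. arXiv:2107.10863.
- [GL25] S. Grewal, D. Liang. Efficient learning of structured quantum circuits via Pauli dimensionality and sparsity. arXiv:2510.00168.
- [GW09] R. Goodman, N. Wallach. *Symmetry, Representations, and Invariants*. Springer, 2009.
- [Hay98] M. Hayashi. Asymptotic estimation theory for a finite-dimensional pure state model. *Journal of Physics A*, 1998.
- [HKOT23] J. Haah, R. Kothari, R. O'Donnell, E. Tang. Query-optimal estimation of unitary channels in diamond distance. FOCS 2023. arXiv:2302.14066.
- [HLY26] E. He, Z. Li, Y. Yang. Query-optimal unitary channel tomography in diamond distance with parallel access. arXiv:2609.38145.
- [Ing34] A. E. Ingham. A note on Fourier transforms. *Journal of the London Mathematical Society*, 1934.
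- [MdW23] N. S. Mande, R. de Wolf. Tight bounds for quantum phase estimation and related problems. arXiv:2305.04908.
- [SH26] A. Schmidhuber, A. W. Harrow. Quantum Fourier transforms over unitary groups. arXiv:2612.37677.
- [TW25] E. Tang, J. Wright. Amplitude amplification and estimation require inverses. arXiv:2507.23787.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- [Wer98] R. F. Werner. Optimal cloning of pure states. *Physical Review A*, 1998.
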